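# Low Nonconvex Rank Bilinear Matrix Inequalities: Exactness without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuan and Apkarian relax a Bilinear Matrix Inequality (BMI) problem by multiplying a Linear Matrix Inequality (LMI) with compact solution set by the bounds on the complicating variables. Their main theorem says that the linearized products recover the original LMI and box constraints and are exact at the bounds. We prove it in a few lines, with no duality theory and with an error estimate. The recovery of the box needs a nondegeneracy condition, which is necessary and is used tacitly in the original proof. The estimate and a volume count then give a self-contained analysis of their Branch and Bound (BB) algorithm. Finite termination, asserted by them without qualification, is false in general. We prove it under a Slater-type condition and, for the eigenvalue form of the feasibility problem, without that condition and with an explicit iteration bound.

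## 1 Introduction

The subject of this note is the BMI program studied by Tuan and Apkarian [11],

$$\min_{x,y}\ f(x,y):=\langle c,x\rangle+\langle d,y\rangle\ : \tag{1}$$

$$F(x,y):=F_{00}+\sum_{i=1}^{N_1}x_iF_{i0}+\sum_{j=1}^{N_2}y_jF_{0j}+\sum_{i=1}^{N_1}\sum_{j=1}^{N_2}x_iy_jF_{ij}<0, \tag{2}$$

$$G(y):=G_0+L(y)\le 0,\qquad L(y):=\sum_{j=1}^{N_2}y_jG_j, \tag{3}$$

$$x\in[a,b]\subset R^{N_1},\qquad a<b. \tag{4}$$

All coefficient matrices are symmetric. Matrices are compared in the semidefinite order and vectors componentwise. As in [11], the set $Y=\{y: G(y)\le0\}$ is assumed compact throughout.

Early BB methods for BMIs, such as [5], partition the space of both $x$ and $y$. The method of [11] partitions only the $x$-space. On a box $[p,q]$ it multiplies (3) by $x_i-p_i$ and by $q_i-x_i$, and replaces each $x_iy_j$ by a new variable $w_{ij}$. The main theorem [11, Th. 1] states that the resulting LMIs encode both (3) and the box, and that they force $w_{ij}=x_iy_j$ whenever $x_i$ is at a bound. Its proof minimizes and maximizes each $y_j$ over $Y$ and takes dual optimal matrices for these $2N_2$ semidefinite programs. From them it derives the four inequalities of McCormick [8] for each product, and then combines those in pairs.

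The construction has well-known relatives. For scalar constraints it is the reformulation-linearization technique. The device of adding two complementary products to recover a constraint appears there [9] as well as in [11]; see [3] for the role of $p<q$. In lift-and-project methods [2, 4, 10], such products are interpreted through the cone over the feasible set, and that is the closest idea to ours. Applied here, it would lead to a separate discussion of positive, zero and negative multipliers.

We instead write the LMIs in terms of the error $w_{ij}-x_iy_j$. A single inequality, valid for multipliers of any sign, then shows that a step from $y$ along the error stays in $Y$, and that the step may be arbitrarily long unless $x_i$ is strictly between its bounds. Boundedness of $Y$ gives the theorem, together with an error estimate.

The estimate also simplifies the convergence analysis, for which [11, Th. 2] invokes a theorem on nested subdivisions [12, Th. 5.5]. We need only compare volumes. Counting boxes is itself a familiar device, used in [1] for bisection and in [13] for cuts through the relaxed solution. The statement of [11, Th. 2] must be corrected, however, because the upper bounds need not converge. This difficulty is known for other spatial BB methods [6, 7].

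Section 2 contains the whole proof of the main theorem. Section 3 treats the algorithm and Section 4 its version for feasibility problems. Section 5 gives two examples, one of them a counterexample to unconditional termination. No outside result beyond elementary analysis and linear algebra is used.

## 2 Exactness of the lifted LMI constraints

Fix a box $M=[p,q]$ with $p<q$. For an $N_1\times N_2$ matrix $W=[w_{ij}]$, let $w_i\in R^{N_2}$ be its $i$th row. The lifted constraints [11, (10)] are

$$\begin{aligned}(x_i-p_i)G_0+L(w_i-p_iy)&\le0,\\ (q_i-x_i)G_0+L(q_iy-w_i)&\le0,\end{aligned}\qquad i=1,\dots,N_1. \tag{5}$$

Let $D$ be the diameter of $Y$ in any norm $\|\cdot\|$, with $D=0$ if $Y$ is empty, and put

$$\mu_i=\min\{x_i-p_i,\ q_i-x_i\}. \tag{6}$$

**Theorem 1** *Let $Y$ be compact and $p<q$.*

*(i) Suppose that $G(y)$ is never the zero matrix, as is the case whenever $Y$ has more than one point. Then $(x,y)\in M\times Y$ if and only if $(x,y,W)$ satisfies (5) for some $W$.*

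*(ii) With no further assumption on $G$, every solution of (5) has $y\in Y$ and*

$$\|w_i-x_iy\|\le D\max\{\mu_i,0\},\qquad i=1,\dots,N_1. \tag{7}$$

*In particular, $x_i\in\{p_i,q_i\}$ implies $w_{ij}=x_iy_j$ for all $j$.*

**Proof** By linearity of $L$, (5) is the same as

$$(x_i-p_i)G(y)+L(w_i-x_iy)\le0,\qquad (q_i-x_i)G(y)-L(w_i-x_iy)\le0. \tag{8}$$

If $(x,y)\in M\times Y$, this holds with $w_i=x_iy$.

Conversely, assume (8) and fix $i$. Adding the two inequalities gives $G(y)\le0$. One of them reads $\mu_iG(y)+L(v)\le0$, where $v=\pm(w_i-x_iy)$. Hence, for every $s>\max\{\mu_i,0\}$,

$$s\,G(y+v/s)=sG(y)+L(v)\le\mu_iG(y)+L(v)\le0. \tag{9}$$

So $y$ and $y+v/s$ both lie in $Y$, and $\|v\|\le sD$. Letting $s$ decrease to $\max\{\mu_i,0\}$ proves (ii).

If $\mu_i<0$, then $v=0$ by (ii). The last inequality in (9) then gives $G(y)\ge0$, so $G(y)=0$. Under the assumption of (i), therefore, all $\mu_i\ge0$, which means $x\in M$. □

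The assumption in (i) excludes exactly the cases in which the conclusion is false. Indeed, if $G(y^0)=0$, then (8) holds for *every* $x\in R^{N_1}$ with $y=y^0$ and $w_i=x_iy^0$. This can happen only if $Y=\{y^0\}$, because for $y\in Y$ and $s\ge0$ we have $G(y^0+s(y-y^0))=sG(y)\le0$, and $Y$ contains no ray. The proof in [11] cancels the factor $\min_Yy_j-\max_Yy_j$, and so tacitly makes the stronger assumption that $Y$ has at least two points. The word "symmetric", applied to $W$ in [11], is omitted here since $W$ is rectangular.

Since the norm is arbitrary, the matrix version [11, Cor. 1] also comes with an estimate.

**Corollary 1** *Let $\nu>0$ and $\lambda_1<\lambda_2$, and use the spectral norm. Then $\lambda\in[\lambda_1,\lambda_2]$ and $\|P-P_0\|\le\nu$ if and only if some $W$ satisfies*

$$\begin{bmatrix}t\nu I&U-tP_0\\ (U-tP_0)'&t\nu I\end{bmatrix}\ge0$$

*for both $(t,U)=(\lambda-\lambda_1,\,W-\lambda_1P)$ and $(t,U)=(\lambda_2-\lambda,\,\lambda_2P-W)$. Every such $W$ obeys*

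$$\|W-\lambda P\|\le2\nu\min\{\lambda-\lambda_1,\lambda_2-\lambda\}.$$

**Proof** Apply Theorem 1 with $x=\lambda$, $y=P$ and

$$G(P)=-\begin{bmatrix}\nu I&P-P_0\\ (P-P_0)'&\nu I\end{bmatrix}.$$

This matrix never vanishes, and $Y$ is the ball of radius $\nu$ about $P_0$. □

## 3 Convergence of the BB algorithm

We recall the algorithm of [11]. Let $\gamma^*$ be the infimum in (1)-(4), with $\inf\emptyset=+\infty$.

### Bounding

Let $\widehat F(x,y,W)$ be obtained from $F(x,y)$ by writing $w_{ij}$ for $x_iy_j$. For a box $M=[p,q]\subset[a,b]$ with $p<q$, define

$$LB(M):\qquad \beta(M)=\inf\{f(x,y):\ x\in M,\ (5),\ \widehat F(x,y,W)<0\}.$$

Taking $w_i=x_iy$ shows that $\beta(M)\le f(x,y)$ for every feasible point of (1)-(4) with $x\in M$.

The feasible set of $LB(M)$ is bounded by Theorem 1(ii), but it need not be closed. When it is nonempty, let $(x(M),y(M),W(M))$ be any minimizer of $f$ over its closure. Every optimal solution in the ordinary sense qualifies. This point satisfies $x(M)\in M$, (5) and $\widehat F\le0$, and its cost is $\beta(M)$. An upper bound for $\gamma^*$ is

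$$UB(M):\qquad \inf\{f(x(M),y):\ y\in Y,\ F(x(M),y)<0\}.$$

### Branching

Let $\mu(M)$ be the largest of the numbers (6) at $x=x(M)$. The box is cut by the hyperplane $x_i=x_i(M)$, for an index $i$ attaining this maximum. Thus *both pieces have width at least $\mu(M)$ in the direction of the cut*.

The same number controls the relaxation error. Measure $D$ in the maximum norm, use the spectral norm for matrices, and put $C=D\sum_{i,j\ge1}\|F_{ij}\|$. By (7),

$$\|F(x(M),y(M))-\widehat F(x(M),y(M),W(M))\|\le C\mu(M). \tag{10}$$

### The algorithm

Fix $\epsilon>0$ and begin with the single box $[a,b]$. Iteration $\kappa=1,2,\dots$ has three steps.

*Step 1.* For each new box $M$, solve $LB(M)$ and, if it is feasible, $UB(M)$. Let $\gamma^\kappa$ be the least upper bound found so far, or $+\infty$ if there is none.

*Step 2.* Delete every box with $\beta(M)\ge\gamma^\kappa-\epsilon$, including those with $\beta(M)=+\infty$. Stop if no box remains.

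*Step 3.* Select a remaining box $M_\kappa$ with least $\beta$ and replace it by its two pieces.

We call $(x^\kappa,y^\kappa)=(x(M_\kappa),y(M_\kappa))\in[a,b]\times Y$ the *selected point*. If $\mu(M_\kappa)=0$, no proper cut is available, and we count the run as one that fails to stop.

Termination will be proved under the following condition.

**(S)** *If $(x,y)\in[a,b]\times Y$, $F(x,y)\le0$ and $f(x,y)\le\gamma^*$, then $F(x,\bar y)<0$ for some $\bar y\in Y$.*

It holds, for instance, when (2)-(3) can be solved for $y$ at every $x\in[a,b]$. Section 5.2 shows that it cannot simply be dropped.

**Theorem 2** *Let $Y$ be compact, $a<b$ and $\epsilon>0$.*

*(i) If the algorithm stops at iteration $\kappa$, then $\gamma^*\le\gamma^\kappa\le\gamma^*+\epsilon$.*

*(ii) For every $\delta>0$ there is an iteration*

$$\kappa\le K(\delta):=\prod_{i=1}^{N_1}\max\Big\{1,\frac{b_i-a_i}{\delta}\Big\}$$

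*at which either the algorithm stops, or $f(x^\kappa,y^\kappa)\le\gamma^*$ and $F(x^\kappa,y^\kappa)\le C\delta I$.*

*(iii) If (S) holds, the algorithm stops after finitely many iterations.*

**Proof** (i) At Step 2 of iteration $\kappa$ there are $\kappa$ uncut boxes, counting the deleted ones, and they tile $[a,b]$. The least of their lower bounds is therefore at most $\gamma^*$. Since $\gamma^\kappa$ is nonincreasing, every deleted box has $\beta(M)\ge\gamma^\kappa-\epsilon$. If all are deleted, (i) follows. Otherwise $M_\kappa$ has the least lower bound of the whole tiling, so

$$f(x^\kappa,y^\kappa)=\beta(M_\kappa)\le\gamma^*,\qquad f(x^\kappa,y^\kappa)<\gamma^\kappa-\epsilon. \tag{11}$$

(ii) Suppose the first $\kappa-1$ iterations all select boxes with $\mu\ge\delta$. Then each of the $\kappa$ tiles has $i$th side at least $\min\{\delta,b_i-a_i\}$, for every $i$. Comparing volumes gives $\kappa\le K(\delta)$. So at some iteration $\kappa\le K(\delta)$ the algorithm stops or $\mu(M_\kappa)<\delta$. In the latter case use (10), $\widehat F\le0$ and (11).

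(iii) Suppose the algorithm does not stop. By (ii) with $\delta\to0$ and compactness, a sequence of selected points converges to some $(x^*,y^*)\in[a,b]\times Y$ with $F(x^*,y^*)\le0$ and $f(x^*,y^*)\le\gamma^*$. Take $\bar y$ from (S). As $Y$ is convex and $F(x^*,\cdot)$ is affine, we may move $\bar y$ towards $y^*$ so that

$$F(x^*,\bar y)<0,\qquad f(x^*,\bar y)<f(x^*,y^*)+\epsilon.$$

Both inequalities persist when $(x^*,y^*)$ is replaced by a sufficiently close selected point $(x^\kappa,y^\kappa)$. Then $\bar y$ is feasible for $UB(M_\kappa)$, and

$$\gamma^\kappa\le f(x^\kappa,\bar y)<f(x^\kappa,y^\kappa)+\epsilon,$$

contrary to (11). □

The proof of [11, Th. 2] uses the second inequality of (11) with $\gamma^*$ in place of $\gamma^\kappa$, and passes to the limit in the strict constraint. In effect it assumes that $\inf_\kappa\gamma^\kappa=\gamma^*$, and that writing $\le$ in (2) leaves the optimal value unchanged.

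Our argument also gives termination under these two assumptions in place of (S). In a run that does not stop, the iterations with $\mu(M_\kappa)<\delta$ chosen above either tend to infinity as $\delta\to0$, or are eventually the last iteration of the run. Their upper bounds thus tend to $\gamma^*$, and (11) yields the contradiction $\gamma^*\le f(x^*,y^*)\le\gamma^*-\epsilon$.

## 4 Remarks on the eigenvalue form of the feasibility problem

Let $Y$ be nonempty. The system (2)-(4) is solvable exactly when

$$t^*=\min\{\lambda_{\max}F(x,y):\ x\in[a,b],\ y\in Y\}$$

is negative. To compute $t^*$, [11, Sec. 4] runs the same algorithm with

$$\beta(M)=\min\{\lambda_{\max}\widehat F(x,y,W):\ x\in M,\ (5)\}.$$

This minimum is attained, by Theorem 1(ii). The upper bounds are values of $\lambda_{\max}F$ at points of $[a,b]\times Y$, among them every $(x(M),y(M))$. No condition like (S) is needed here.

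**Corollary 2** *Let $Y$ be nonempty and compact, $a<b$ and $\epsilon>0$. This version of the algorithm stops with $t^*\le\gamma^\kappa\le t^*+\epsilon$ at an iteration*

$$\kappa\le\prod_{i=1}^{N_1}\max\Big\{1,\frac{C(b_i-a_i)}{\epsilon}\Big\}.$$

**Proof** By (10), every box evaluated so far has $\gamma^\kappa\le\beta(M)+C\mu(M)$. A box surviving Step 2 therefore has $C\mu(M)>\epsilon$. If $C=0$, the algorithm stops at once. Otherwise the volume count in Theorem 2(ii) applies with $\delta=\epsilon/C$. The accuracy follows as in Theorem 2(i). □

The bound is of order $\epsilon^{-N_1}$, and the variables $y$ enter it only through $C$. This agrees with the observation in [11] that the iteration count is governed by the number of complicating variables.

## 5 Examples

### 5.1 An LMI without dual optimal matrices

Take $N_2=1$ and

$$G(y)=-\begin{bmatrix}1&y\\ y&0\end{bmatrix}.$$

Here $Y=\{0\}$ and $G$ never vanishes, so both parts of Theorem 1 apply. The argument of [11] calls for a matrix $Z\ge0$ with $\mathrm{Trace}(ZG_0)=0$ and $\mathrm{Trace}(ZG_1)=-1$. These equations say $Z_{11}=0$ and $Z_{12}=1/2$, which is impossible for $Z\ge0$. Avoiding duality thus also removes an attainment requirement that compactness does not guarantee.

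### 5.2 A problem on which the algorithm does not stop

Consider

$$\min\ x:\quad \mathrm{diag}(4-xy,\ y-x)<0,\quad \mathrm{diag}(-y,\ y-4)\le0,\quad x\in[1,4].$$

The feasible values of $x$ form the interval $(2,4]$. So $\gamma^*=2$, and (S) fails at $(2,2)$. Besides $x\in[p,q]$, the constraints of $LB([p,q])$ are

$$w>4,\qquad y<x,\qquad 0\le w-py\le4(x-p),\qquad 0\le qy-w\le4(q-x).$$

If $q<2$ they are inconsistent, since $w\le qy<q^2<4$.

Now let $M=[p,4]$ with $1\le p<2$. The constraints give $4<w<(p+4)x-4p$, that is,

$$x>T(p):=\frac{4(p+1)}{p+4},\qquad\text{where } p<T(p)<2.$$

Conversely, every $x\in(T(p),2)$ is feasible for $LB(M)$, with $y$ slightly below $x$ and $w=py+4(x-p)$. Indeed, at $y=x$ we have $w>4$, and $4y-w=p(4-x)$ lies strictly between $0$ and $4(4-x)$.

Hence $\beta(M)=x(M)=T(p)<2$, and $UB(M)$ is infeasible. The cut produces the box $[p,T(p)]$, which is deleted, and the box $[T(p),4]$, which has the same form as $M$. Starting from $p=1$, the algorithm runs forever with $\gamma^\kappa=+\infty$, for every $\epsilon>0$.

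The failure does not come from our convention on minimizers. If all strict constraints are made nonstrict, the lower bounds are attained and the run is the same. If instead the strict constraints are kept and the objective is replaced by zero, every feasible point of $LB(M)$ is optimal, and choosing $x(M)\in(T(p),2)$ again gives an infinite run.

## 6 Concluding remarks

The main theorem of [11] follows from inequality (9) and the boundedness of $Y$. The same inequality bounds the relaxation error by a multiple of the quantity used for branching, so convergence can be studied by counting volumes. The termination theorem of [11] does not hold as printed. It holds under (S), and it holds for the eigenvalue problem without (S). In the general case, Theorem 2(ii) bounds the number of iterations needed either to stop or to find a nearly feasible point of cost at most $\gamma^*$.
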